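# Optimal Overfitting of Propensity Scores from Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much should an estimated propensity score overfit? We measure overfitting by the expected in-sample log-likelihood gain over the true score. For inverse probability weighting, we derive the trade-off between this gain and the mean squared error in excess of the efficiency bound. The lower bound applies to every score estimator that does not look at rewards. Under regularity conditions, an explicit estimator matches it with the same constant, and all optimal estimators overfit by asymptotically the same amount. Refusing to overfit can be costly at first order. With $T$ rounds and many more than $\sqrt T$ user segments, no cross-fitted score improves on the true score in the worst case, while an overfitted score can still be efficient.

## 1 Introduction

The value of a counterfactual policy is commonly estimated by dividing logged rewards by propensity scores. Building on Hirano, Imbens, and Ridder (2003), Narita, Yasui, and Yata (2019; henceforth NYY) show that a suitably estimated score attains the semiparametric efficiency bound, whereas the true score generally does not.

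This leaves the choice of the score estimator. NYY argue informally that it ought to fit the logged actions better than the true score does, and they leave the best degree of overfitting open. Cross-fitting (Chernozhukov et al. 2018) pulls in the opposite direction, since it is designed to prevent overfitting.

**Method.** We optimize over all score estimators that use only contexts and actions. One fitted score must serve a family of reward distributions and target policies. The family enters through its noise level $\sigma^2$, its largest policy value $\beta$, and a function $D(k)$, the removable variance that is left by the best linear smoother with $k$ degrees of freedom.

> **Theoretical Result 1.** If the score may overfit by at most $L$ nats, the smallest worst-case excess of $T\times\mathrm{MSE}$ over the efficiency bound is, under regularity conditions, asymptotically
> $$\min_{k\ge0}\Big\{D(k)+\frac{\sigma^2k}{T}+\frac{\beta^2}{T}\Big(\frac k2-L\Big)_+^2\Big\}.$$

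> **Theoretical Result 2.** If also $D(k)\sim D_0k^{-r}$, every asymptotically optimal score overfits by $(\frac12+o(1))(rD_0T/\sigma^2)^{1/(1+r)}$ nats. Its excess is of order $T^{-r/(1+r)}$. Without overfitting, the best order is $T^{-r/(2+r)}$.

The closest earlier studies analyze particular score estimators. Ichimura and Linton (2005) derive a higher-order expansion for a local polynomial first step. Yadlowsky (2022) observes that noise in an estimated score creates bias. Herren and Hahn (2023) study cell frequencies. Su et al. (2023) find a $\sqrt T$ dimension barrier for logistic maximum likelihood and correct its bias. Our lower bound covers all score estimators at once and is indexed by their fit. We know of no earlier bound of this kind.

The first two terms of the formula are familiar. They form a linear minimax risk in the sense of Pinsker (1980), and such risks govern second-order efficiency in other semiparametric models (Golubev and Härdle 2000; Dalalyan, Golubev, and Tsybakov 2006). Mou, Wainwright, and Bartlett (2022) bound the excess of doubly robust estimators by a regression risk. Kallus (2020) and Armstrong and Kolesár (2021) optimize weights with no constraint on fit. Our contribution is the exchange rate between likelihood and variance, together with the optimal amount of overfitting that it implies.

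**Application.** We solve the problem for three A/B testing models.

> **Result A.** With $K$ segments and $\sqrt T\ll K\ll T/\log T$, overfitting by $\rho K/2$ nats leaves the fraction $(1-\sqrt\rho)_+^2$ of the removable variance. A cross-fitted score leaves all of it in the worst case.

> **Result B.** If one score must serve all linear threshold policies on a $d$-dimensional sphere, the best excess is of order $T^{-1/(d+1)}$, even when rewards do not depend on the context.

## 2 Setup

### 2.1 Data Generating Process

We use the i.i.d. model of NYY with $T\ge3$ rounds and a finite set of at least two actions. Round $t$ has a context $X_t$, an action $A_t\sim p_0(\cdot|X_t)$, and a reward $Y_t$. Let $P$ be the law of $Z_t=(X_t,A_t)$, and write $p(Z_t)=p_0(A_t|X_t)$. Norms of functions are in $L^2(P)$.

**Assumption 1.** $p_0(a|x)\ge\underline p>0$ for all $a$ and $x$.

A *task* consists of a target policy $\pi$ and a conditional law of $Y$ given $Z$. As in NYY, $\pi$ may be signed, so that treatment effects are included. For a task, define
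$$R=Y\frac{\pi(A|X)}{p(Z)},\qquad g(Z)=\mathbb E[R|Z],\qquad v(Z)=\mathbb V[R|Z],$$
$$\theta(X)=\mathbb E[R|X],\qquad f=g-\theta .$$
The policy value is $V=\mathbb E R$. The efficiency bound in Lemma 1 of NYY is $\Sigma=\mathbb Ev+\mathbb V[\theta(X)]$. Weighting by the true score has variance $(\Sigma+\|f\|^2)/T$, so we call $\|f\|^2$ the *removable variance*. Note that $f$ lies in
$$\mathcal H=\{\phi\in L^2(P):\mathbb E[\phi|X]=0\}.$$

We consider a family of tasks. The family and $P$ may depend on $T$, but the constants in our assumptions may not.

**Assumption 2.** There are constants $\beta,\sigma,M>0$ and a nonempty compact set $\mathcal F\subset\mathcal H$ such that:

1. Every task has $|V|\le\beta$, $\mathbb ER^2\le M^2$, and $f$ in the convex hull of $\mathcal F$.
2. For each $f\in\mathcal F$, the family contains two tasks with $g=\beta+f$ and $g=\beta-f$ whose functions $v$ average to the constant $\sigma^2$.

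For treatment effects, Part 2 asks that the family include cases with constant effect $\beta$.

**Examples.** Each example has two actions, chosen with probability $1/2$ each. Put $\chi(a)=2a-1$ and $\mu_a(x)=\mathbb E[Y|X=x,A=a]$.

**Example 1 (Segments).** $X$ is uniform on $K$ points. The target is the average treatment effect, and $\mathbb V[Y|Z]=\sigma^2/4$. The means satisfy $|\mu_1+\mu_0|\le Q$ and $|\mu_1-\mu_0|\le\beta$. Here $f=\chi\cdot(\mu_1+\mu_0)$, $\theta=\mu_1-\mu_0$, and $v=\sigma^2$.

**Example 2 (Smooth rewards).** The target and the noise are as in Example 1, but $X$ is uniform on $[0,1]^d$. The functions $\mu_1+\mu_0$ and $\mu_1-\mu_0$ have Sobolev norms at most $Q$ and $\beta$, respectively. The squared norm of $\varphi$ is $\sum_{j\in\mathbb Z^d}\max(1,|j|)^{2s}|\varphi_j|^2$, where $\varphi_j$ are its Fourier coefficients and $s>0$.

**Example 3 (Threshold policies).** $X$ is uniform on the unit sphere in $\mathbb R^{d+1}$. The reward is independent of $Z$, with mean in $[-\beta,\beta]$ and variance $\sigma^2/2$. For each unit vector $e$, one target policy chooses action 1 exactly when $e'X>0$. Here $\mathcal F$ consists of the functions $\beta\chi(a)\,\mathrm{sign}(e'x)$. The policies $e$ and $-e$ form the pair in Assumption 2.

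### 2.2 Parameters of Interest

A *score estimator* $\hat p$ maps $Z_1,\dots,Z_T$, and possibly independent randomness, to probability vectors $\hat p_1,\dots,\hat p_T$ with positive entries. It may use $P$ and the family, but neither the rewards nor the particular task. The value estimator of NYY is
$$\hat V=\frac1T\sum_tw_tR_t,\qquad w_t=\frac{p(Z_t)}{\hat p_t(A_t)}.$$
Define the *overfit* and the *excess* of $\hat p$ by
$$\Lambda(\hat p)=\mathbb E\sum_t\log\frac{\hat p_t(A_t)}{p(Z_t)},\qquad \mathcal E(\hat p)=\sup_{\text{tasks}}\big\{T\,\mathbb E(\hat V-V)^2-\Sigma\big\}.$$
We wish to find
$$\mathcal E_T(L)=\inf\{\mathcal E(\hat p):\Lambda(\hat p)\le L\},\qquad L\in[0,\infty].$$

Call $\hat p$ *held-out* if each $\hat p_t$ is independent of $A_t$ given $X_t$. Cross-fitted, leave-one-out, and externally trained scores are held-out. Such scores satisfy $\mathbb E[1/w_t]=1$, so Jensen's inequality gives $\Lambda(\hat p)\le0$.

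## 3 Efficient Overfitting

For linear operators $S$ on $\mathcal H$, with Hilbert–Schmidt norm $\|S\|_{HS}$, define
$$D(k)=\inf_{\|S\|_{HS}^2\le k}\ \sup_{f\in\mathcal F}\|f-Sf\|^2,$$
$$F_T(L)=\inf_{k\ge0}\Big\{D(k)+\frac{\sigma^2k}T+\frac{\beta^2}T\Big(\frac k2-L\Big)_+^2\Big\}.$$
We first identify the smoother that solves this problem. Proofs are collected in the Appendix.

**Lemma 1 (Optimal Smoother).** *For each $\gamma>0$, the criterion $\sup_{f\in\mathcal F}\|f-Sf\|^2+\gamma\|S\|^2_{HS}$ has a unique minimizer $S_\gamma$. It equals $\Omega(\Omega+\gamma)^{-1}$, where $\Omega=\int f\otimes f\,d\nu(f)$ for some probability measure $\nu$ on $\mathcal F$. It attains $D(k_\gamma)$, where $k_\gamma=\|S_\gamma\|_{HS}^2$.*

*For each $L$, exactly one $\gamma$ solves $T\gamma=\sigma^2+\beta^2(k_\gamma/2-L)_+$, and the corresponding $k_\gamma$ attains $F_T(L)$.*

Write $S$ and $k$ for this solution. The kernel of $S$ is $S(z,z')=\sum_j\lambda_j\phi_j(z)\phi_j(z')$, with orthonormal $\phi_j\in\mathcal H$ and $\lambda_j\in(0,1)$. Define
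$$h(z)=\sum_j\lambda_j^2\phi_j(z)^2,\qquad \ell=\operatorname*{ess\,sup}_zS(z,z),\qquad \varepsilon=\sqrt{\frac{(1+\ell)\log T}T}.$$
Thus $\mathbb Eh=k$, and $\varepsilon$ is small when no single round has high leverage.

**Theorem 1 (Lower Bound).** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $(\beta,\sigma,M)$, such that $\varepsilon\le c$ implies*
$$\mathcal E_T(L)\ge F_T(L)-C\varepsilon F_T(L/2)-C/T .$$

For the converse, let $\Pi$ be a finite-rank orthogonal projection in $L^2(P)$ with bounded kernel. The choice $\Pi=0$ is allowed. Put
$$\Delta=\sup_{\text{tasks}}\mathbb E\big[\{v+2(g-\Pi g)^2\}h\big]-\sigma^2k .$$

**Theorem 2 (Matching Estimator).** *Under Assumptions 1 and 2, there are $c,C>0$, depending only on $(\beta,\sigma,M,\underline p)$ and the bound on the kernel of $\Pi$, such that $\varepsilon\le c$ implies*
$$\mathcal E_T\big((1+C\varepsilon)L\big)\le(1+C\varepsilon)F_T(L)+\frac\Delta T+C\sqrt{\frac{F_T(L)}T}+\frac CT .$$

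The intuition for both theorems comes from the identity
$$\mathbb E\sum_t(w_t-1)=\mathbb E\sum_t(w_t-1-\log w_t)-\Lambda(\hat p).\tag{1}$$
To correct chance imbalance in $k$ directions, the weights must move by a total squared distance of about $k$. This adds $\sigma^2k/T$ in noise and makes the first term on the right about $k/2$. If the overfit falls short of $k/2$, the weights are too large on average. The resulting bias is the third term of $F_T$.

### 3.1 Inefficient Score Estimation

For bounded tasks and any logging policy, the two theorems give the exact cost of not overfitting.

**Corollary 1 (No Overfitting).** *Suppose that Assumptions 1 and 2 hold, that $|g|\le M$ and $v\le M^2$ for all tasks, and that the solution at $L=0$ has $k/\log T\to\infty$. Then $\mathcal E_T(0)\sim F_T(0)$. In particular, every held-out score has excess at least $(1-o(1))F_T(0)$.*

One can rescale a held-out score so that the $w_t$ average to one. This step uses $A_t$ and makes $\Lambda\ge0$ by (1), so it is itself a way to overfit. Theorem 1 still applies, because its proof needs only $w_t>0$, but $\Lambda$ must then be computed from the rescaled weights. Corollary 1 therefore makes no claim about self-normalized versions of held-out scores.

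### 3.2 How Much to Overfit?

**Assumption 3.** The family and $P$ do not depend on $T$. The functions $g$ form a totally bounded subset of $L^2(P)$, and $D(k)\sim D_0k^{-r}$ as $k\to\infty$ for some $D_0,r>0$. As $\gamma\to0$, the smoothers $S_\gamma$ satisfy $\ell=O(\operatorname{tr}S_\gamma)$, and $\mathbb E[vh]\le\sigma^2k_\gamma$ for all tasks.

The last condition holds if $v\le\sigma^2$. It also holds if $h$ is constant and $\mathbb Ev\le\sigma^2$. Define
$$k_*=\Big(\frac{rD_0T}{\sigma^2}\Big)^{1/(1+r)},\qquad k_0=\Big(\frac{2rD_0T}{\beta^2}\Big)^{1/(2+r)}.$$

**Theorem 3 (Optimal Overfitting).** *Suppose that Assumptions 1–3 hold.*

1. *For every sequence $L_T\in[0,\infty]$, we have $\mathcal E_T(L_T)\sim F_T(L_T)$. In particular,*
$$\mathcal E_T(\infty)\sim(1+r)D_0k_*^{-r},\qquad \mathcal E_T(0)\sim(1+r/2)D_0k_0^{-r}.$$
2. *Every sequence of score estimators with $\mathcal E(\hat p)\sim\mathcal E_T(\infty)$ satisfies*
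$$\Lambda(\hat p)\sim\frac{k_*}2,\qquad\mathbb E\sum_t(w_t-1)^2\sim k_*,\qquad \mathbb E\sum_t(w_t-1)=o(\sqrt{k_*}).$$

Part 2 answers the question of NYY under the minimax criterion. Overfitting by any other multiple of $k_*$, larger or smaller, is strictly suboptimal.

The root mean squared relative error of an optimal score is about $\sqrt{k_*/T}$. When $r\le1$, this is not $o(T^{-1/4})$, the rate that NYY ask of the first step.

## 4 Application

The first example shows that overfitting matters for first-order efficiency.

**Proposition 1 (Segments).** *In Example 1, let $K\log T=o(T)$ and $K/\sqrt T\to\kappa\in[0,\infty]$.*

1. *If $\kappa<\infty$, then $\mathcal E_T(0)\to\min_{0\le\lambda\le1}\{Q^2(1-\lambda)^2+\beta^2\kappa^2\lambda^4/4\}$.*
2. *If $\kappa=\infty$ and $2L_T/K\to\rho\in[0,\infty]$, then $\mathcal E_T(L_T)\to Q^2(1-\sqrt\rho)_+^2$.*

The true score has excess $Q^2$. Without overfitting, efficiency is possible exactly when $K=o(\sqrt T)$, and the worst-case benefit of estimating the score vanishes when $K\gg\sqrt T$. In the latter range, $K/2$ nats restore efficiency. A quarter of that amount already removes three quarters of the removable variance.

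**Proposition 2 (Smooth Rewards and Threshold Policies).** *Examples 2 and 3 satisfy Assumption 3. In Example 2,*
$$r=\frac{2s}d,\qquad D_0=Q^2\Big(\frac{2s^2\omega_d}{(s+d)(2s+d)}\Big)^{2s/d},$$
*where $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. In Example 3, $r=1/d$, and $D_0=\beta^2/4$ when $d=1$.*

Theorem 3 now gives the following table. The first two rows are orders of magnitude, and the last row gives asymptotic equivalents.

| Family | Optimal overfit | Optimal excess | Best excess without overfitting |
|---|---|---|---|
| Smooth rewards | $T^{d/(2s+d)}$ | $T^{-2s/(2s+d)}$ | $T^{-s/(s+d)}$ |
| Threshold policies | $T^{d/(d+1)}$ | $T^{-1/(d+1)}$ | $T^{-1/(2d+1)}$ |
| Threshold policies, $d=1$ | $\beta\sqrt T/(4\sigma)$ | $\beta\sigma/\sqrt T$ | $\frac38\beta^2(2/T)^{1/3}$ |

In Example 3, a score fitted for a single policy faces a one-dimensional $\mathcal F$, and Theorem 2 gives it excess $O(1/T)$. The slow rates in the table are thus the price of sharing one score across policies.

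## 5 Conclusion

We have determined how close weighting by an estimated score can come to the efficiency bound at each level of overfitting (Theorems 1 and 2). Each nat pays for two degrees of freedom of variance reduction, and any further degrees of freedom are paid for in bias. This fixes the optimal amount of overfitting (Theorem 3).

The lower bound holds even for an analyst who knows the logging policy, the context distribution, and the family of tasks. The matching estimator uses this knowledge, and we have not shown that the same constants can be reached without it. That estimator is also not held-out, even at $L=0$, so for held-out scores we claim only the lower bound.

## Appendices

## A Notation and Standard Inequalities

Constants $C$ may change from line to line. After modifying the $\phi_j$ on a null set, we have
$$|S(z,z')|\le\ell,\qquad \int S(z,z')^2dP(z')=h(z)\le\ell,\qquad k\le\operatorname{tr}S\le\ell .$$
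The kernel has mean zero in each argument. When $\varepsilon\le1$, we also have $\ell\le T$.

We use Bernstein's inequality. If $U$ is the average of $n$ i.i.d. centered variables that are bounded by $B$ and have variance at most $\tau^2$, then
$$\Pr(|U|>y)\le2\exp\{-ny^2/(2\tau^2+2By/3)\}.$$
The same bound holds for a U-statistic of order two whose kernel has these properties, with $\lfloor n/2\rfloor$ in place of $n$ (Hoeffding 1963, Section 5).

We also use the elementary bound
$$|y-\log(1+y)-y^2/2|\le|y|^3\qquad\text{for }|y|\le1/2.\tag{2}$$

## B Proofs

*Proof of Lemma 1.* The first part is the usual least favorable prior argument. For a prior $\nu$ on $\mathcal F$, let
$$J(\nu)=\min_S\Big\{\int\|f-Sf\|^2d\nu+\gamma\|S\|_{HS}^2\Big\}.$$
This ridge problem has solution $S=\Omega(\Omega+\gamma)^{-1}$ and value $\gamma\operatorname{tr}S$. As an infimum of weakly continuous functions, $J$ is upper semicontinuous. Since $\mathcal F$ is compact, $J$ has a maximizer $\nu$.

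Fix $f\in\mathcal F$, and let $S^{(t)}$ be the solution for the prior $(1-t)\nu+t\delta_f$. Then
$$J(\nu)\ge J\big((1-t)\nu+t\delta_f\big)\ge(1-t)J(\nu)+t\big\{\|f-S^{(t)}f\|^2+\gamma\|S^{(t)}\|_{HS}^2\big\}.$$
As $t\downarrow0$, $S^{(t)}\to S$ in Hilbert–Schmidt norm. Hence $\|f-Sf\|^2+\gamma\|S\|_{HS}^2\le J(\nu)$ for every $f$. No operator has criterion below $J(\nu)$, so $S$ is a minimizer. It is unique by strong convexity.

An operator of no larger norm cannot have a smaller worst-case error, so $S_\gamma$ attains $D(k_\gamma)$. The minimal value is therefore
$$\Phi:=\gamma\operatorname{tr}S_\gamma=D(k_\gamma)+\gamma k_\gamma=\min_{k'\ge0}\{D(k')+\gamma k'\}.\tag{3}$$

Adding the strong convexity inequalities at $\gamma$ and $\gamma'$ gives
$$(\gamma+\gamma')\|S_\gamma-S_{\gamma'}\|_{HS}^2\le(\gamma-\gamma')(k_{\gamma'}-k_\gamma).$$
So $k_\gamma$ is nonincreasing and continuous, and the equation for $\gamma$ has exactly one solution.

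For this solution, put $\eta=\beta^2(k/2-L)_+$, so that $T\gamma=\sigma^2+\eta$. When $L=\infty$, read $\eta L$ as $0$. For all $k'$ and $L'$,
$$\beta^2(k'/2-L')_+^2\ge\eta(k'-2L')-\eta^2/\beta^2,$$
with equality at $(k,L)$. By (3),
$$F_T(L')\ge\Phi-\frac{2\eta L'}T-\frac{\eta^2}{\beta^2T},\qquad\text{with equality at }L'=L,\tag{4}$$
and $k$ attains $F_T(L)$. ∎

We record two consequences. By (4), $F_T(L/2)\ge F_T(L)+\eta L/T$. Moreover, $\eta^2/(\beta^2T)$ is the third term of $F_T(L)$. Therefore
$$\eta^2/(\beta^2T)\le F_T(L),\qquad\Phi\le2F_T(L/2).\tag{5}$$
Using $\zeta k$ as a candidate in $F_T(\zeta L)$ gives
$$F_T(\zeta L)\le F_T(L)+D(\zeta k)-D(k)\qquad\text{for }0<\zeta<1.\tag{6}$$

*Proof of Theorem 1.* Let $\Lambda(\hat p)\le L$. Since $F_T(L)\le D(0)\le M^2$, we may assume that $\mathcal E(\hat p)\le M^2+1$. Put
$$u_t=w_t-1,\qquad N=\mathbb E\sum_tu_t^2,\qquad x=\mathbb E\sum_tu_t .$$

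*Step 1: averaging over a pair of tasks.* Given the $Z_t$ and the weights, the variables $R_t-g(Z_t)$ are independent and centered, with variances $v(Z_t)$. Thus
$$T\,\mathbb E(\hat V-V)^2=\frac1T\mathbb E\sum_tw_t^2v(Z_t)+\frac1T\mathbb E\Big(\sum_tw_tg(Z_t)-TV\Big)^2 .$$
The two tasks in Assumption 2 have $V=\beta$ and $\Sigma=\mathbb Ev$. Averaging over them cancels the cross term between $\beta$ and $f$. It also shows that $N<\infty$. Since $\mathbb E(\sum_tu_t)^2\ge x^2$,
$$\mathcal E(\hat p)\ge\frac{\sigma^2N+2\sigma^2x+\beta^2x^2}T+\sup_{f\in\mathcal F}\frac1T\mathbb E\Big(\sum_tw_tf(Z_t)\Big)^2 .\tag{7}$$
In particular, $N\le CT$ and the supremum is finite.

*Step 2: averaging over the least favorable prior.* Let $c_j$ be the eigenvalues of $\Omega$, so that $c_j(1-\lambda_j)=\gamma\lambda_j$. Under $\nu$, the coefficients $\langle f,\phi_j\rangle$ are orthogonal, with second moments $c_j$.

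Use the version of $f(z)$ given by $\sum_j\langle f,\phi_j\rangle\phi_j(z)$, and likewise for $Sf$. These series converge in $L^2(\nu)$ for all $z$ outside one $P$-null set. For such $z$ and $z'$, including $z=z'$,
$$\int f(z)(f-Sf)(z')\,d\nu=\gamma S(z,z').$$
Also, $\int\|f-Sf\|^2d\nu=\gamma(\operatorname{tr}S-k)$.

Let $q_t=T^{-1}\sum_{j=1}^TS(Z_t,Z_j)$, so that $\mathbb E\sum_tq_t=\operatorname{tr}S$. Apply $a^2\ge2ab-b^2$ with $a=\sum_tw_tf(Z_t)$ and $b=\sum_j(f-Sf)(Z_j)$, and integrate over the data and $\nu$. The supremum in (7) is then at least
$$2\gamma\,\mathbb E\sum_tw_tq_t-\gamma(\operatorname{tr}S-k)=\Phi+\gamma\Big(k+2\,\mathbb E\sum_tu_tq_t\Big).\tag{8}$$

*Step 3: truncation.* Conditioning on $Z_t$ gives
$$\mathbb E\sum_tq_t^2=\frac{T-1}Tk+\frac1T\mathbb E\,S(Z,Z)^2,\qquad\text{so}\qquad\Big|\mathbb E\sum_tq_t^2-k\Big|\le\varepsilon^2\operatorname{tr}S.\tag{9}$$
The term $j=t$ in $q_t$ is at most $\varepsilon^2$. Apply Bernstein's inequality to the other terms, given $Z_t$. For an absolute constant $C_0$ and small $c$, it yields $\Pr(|q_t|>C_0\varepsilon)\le2T^{-12}$. We take $c$ small enough that $C_0\varepsilon\le1/2$.

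Let $\tilde q_t=q_t1\{|q_t|\le C_0\varepsilon\}$. Since $|q_t|\le T$, we have $\mathbb E\sum_t(q_t-\tilde q_t)^2\le2T^{-9}$. Also $N\le CT$, and $\gamma\le C$ because $k\le T$. By Cauchy–Schwarz, replacing $q_t$ with $\tilde q_t$ changes (8) by at most $C/T$.

*Step 4: two bounds on $W=k+2\,\mathbb E\sum_tu_t\tilde q_t$.* Completing the square and using (9) gives
$$W\ge-N+\mathbb E\sum_t(u_t+\tilde q_t)^2-\varepsilon^2\operatorname{tr}S.\tag{10}$$

The second bound uses the convex duality behind empirical likelihood (Owen 2001). The inequality $\log y\le y-1$ at $y=w_t(1+\tilde q_t)$ reads
$$u_t\tilde q_t\ge-(u_t-\log w_t)-\{\tilde q_t-\log(1+\tilde q_t)\}.$$
By (1), $\mathbb E\sum_t(u_t-\log w_t)\le x+L$. With (2) and (9), this yields
$$W\ge-2(x+L)-C\varepsilon\operatorname{tr}S.\tag{11}$$

*Step 5: combining the bounds.* Write $\gamma W=(\sigma^2/T)W+(\eta/T)W$. Apply (10) to the first part and (11) to the second. Since $\gamma\operatorname{tr}S=\Phi$, (7) and (8) give
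$$\mathcal E(\hat p)\ge(1-C\varepsilon)\Phi-\frac{2\eta L}T+\frac{\beta^2x^2-2(\eta-\sigma^2)x}T+\frac{\sigma^2}T\mathbb E\sum_t(u_t+\tilde q_t)^2-\frac CT.\tag{12}$$
The quadratic in $x$ is at least $-(\eta-\sigma^2)^2/\beta^2\ge-(\eta^2+\sigma^4)/\beta^2$. The theorem now follows from (4) and (5). ∎

*Proof of Theorem 2.* We write a leave-one-out regression adjustment (as in Wu and Gagnon-Bartsch 2018) as a set of weights. We add a higher-order correction in the style of Robins et al. (2008), and then rescale to meet the budget.

*Step 1: construction.* Define
$$G(z,z',z'')=\Pi(z,z')S(z',z'')-\int\Pi(z,y)S(y,z'')\,dP(y).$$
For each $z$, this kernel has mean zero in $z'$ and in $z''$. It is bounded by $C\ell$ and has second moment at most $Ck$. Let
$$y_t=\frac1{T-1}\sum_{j\ne t}S(Z_t,Z_j)-\frac1{(T-1)(T-2)}\sum_{i,j}G(Z_t,Z_i,Z_j),$$
where the second sum runs over distinct $i$ and $j$ different from $t$. Given $Z_t$, the two sums are centered and uncorrelated. Hence
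$$\mathbb E[y_t|Z_t]=0,\qquad\mathbb E[y_t^2|Z_t]\le\frac{h(Z_t)}{T-1}+\frac{Ck}{T^2}.\tag{13}$$

Applying Bernstein's inequality to each sum gives a constant $C_0$ such that $\Pr(|y_t|>C_0\varepsilon\mid Z_t)\le4T^{-12}$ when $c$ is small. Also $|y_t|\le CT$. Put $\tilde y_t=y_t1\{|y_t|\le C_0\varepsilon\}$ and
$$w_t=e^b(1-\tilde y_t),\qquad Tb=(1+C_1\varepsilon)(k/2-L)_++1/T,$$
with $C_1$ chosen in Step 2.

Set $\hat p_t(A_t)=p(Z_t)/w_t$. This lies in $(0,1)$ for small $c$, because $p(Z_t)\le1-\underline p$. Divide the remaining probability among the other actions in proportion to $p_0$.

*Step 2: overfit.* For small $c$, the tail bound gives $|\mathbb E\sum_t\tilde y_t|\le1/T$. By (2) and (13), there is a constant $C_1$ such that
$$-\mathbb E\sum_t\log(1-\tilde y_t)\le(1+C_1\varepsilon)k/2+1/T.$$
Subtracting $Tb$ gives $\Lambda(\hat p)\le(1+C_1\varepsilon)\min(k/2,L)$.

*Step 3: the unscaled estimator.* Let $\tilde V=T^{-1}\sum_t(1-y_t)R_t$, which is unbiased by (13). For $\psi\in L^2(P)$, define
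$$K_\psi(z',z'')=\psi(z')S(z',z'')-(S\psi)(z''),\qquad U(\psi)=\frac1{T-1}\sum_{i\ne j}K_\psi(Z_i,Z_j).$$
Here $S$ acts through its kernel, so $Sg=Sf$. Since $\int g(z)G(z,\cdot,\cdot)\,dP(z)=K_{\Pi g}$, we have
$$T(\tilde V-V)=\sum_t(1-y_t)\{R_t-g(Z_t)\}+\sum_t(\theta-V+f-Sf)(Z_t)-U(g-\Pi g)+U_3,$$
where
$$U_3=\frac1{(T-1)(T-2)}\sum_{t,i,j\text{ distinct}}\{g(Z_t)G(Z_t,Z_i,Z_j)-K_{\Pi g}(Z_i,Z_j)\}.$$

The first term is centered given all the $Z_t$. The other three have orders one, two, and three, and their kernels have mean zero in each argument. The four terms are therefore uncorrelated. In each of the last two, only summands with the same index set can be correlated, so
$$\mathbb E\,U(\psi)^2\le\frac{2T}{T-1}\mathbb E[\psi^2h],\qquad\mathbb E\,U_3^2\le\frac{Ck}T .$$

Next, $\theta-V$ is orthogonal to $f-Sf$, and $\|f-Sf\|^2\le D(k)$ by convexity. Together with (13), these facts give
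$$T\,\mathbb V[\tilde V]\le\Sigma+D(k)+\frac{\sigma^2k+\Delta}{T-1}+\frac{Ck}{T^2}\le\Sigma+D(k)+\frac{\sigma^2k+\Delta}T+\frac CT.\tag{14}$$
The last step uses $\sigma^2k+\Delta\le2M^2\ell\le2M^2T$. This also shows that (14) is bounded by a constant.

*Step 4: scaling and truncation.* Given $Z_t$, the variables $y_t$ and $R_t$ are independent. The tail bound therefore gives $\mathbb E(\hat V-e^b\tilde V)^2\le CT^{-10}$. Since $b\le C\varepsilon^2$ and $|V|\le\beta$,
$$T\,\mathbb E(\hat V-V)^2\le T\,\mathbb V[\tilde V]+Cb+(1+C\varepsilon)\beta^2Tb^2+C/T .$$
By the definition of $b$ and (5),
$$\beta^2Tb^2\le(1+C\varepsilon)\frac{\eta^2}{\beta^2T}+\frac CT,\qquad b\le C\sqrt{\frac{F_T(L)}T}+\frac1{T^2}.$$
Substituting (14) and $F_T(L)=D(k)+\sigma^2k/T+\eta^2/(\beta^2T)$ completes the proof. ∎

*Proof of Corollary 1.* Each $f\in\mathcal F$ satisfies $|f|\le M$, because $|\beta\pm f|\le M$. As $\lambda_j\le c_j/\gamma$, for almost every $z$,
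$$S(z,z)\le\gamma^{-1}\int f(z)^2d\nu\le M^2/\gamma .$$
At $L=0$ we have $T\gamma\ge\beta^2k/2$. Hence $\ell\le CT/k$ and $\varepsilon\to0$.

Taking $\Pi=0$ gives $\Delta\le Ck$, whereas $TF_T(0)\ge\beta^2k^2/4$. All remainders in Theorems 1 and 2 are therefore $o(F_T(0))$. ∎

*Proof of Theorem 3.* *Part 1.* Fix any sequence $L=L_T$. Using $k_0$ as a candidate gives $F_T(L)\le F_T(0)=O(T^{-r/(2+r)})$. Since $D$ is positive and nonincreasing, it follows that $k\to\infty$. Thus $TF_T(L)\ge\sigma^2k\to\infty$. By (3) and (5), $\gamma\to0$. By (6), for each fixed $\zeta\in(0,1)$,
$$F_T(\zeta L)\le(\zeta^{-r}+o(1))F_T(L).\tag{15}$$
Assumption 3, (5), and (15) give
$$\ell\le C\Phi/\gamma\le C\,TF_T(L).$$
Hence $\varepsilon\to0$, and Theorem 1 yields $\mathcal E_T(L)\ge(1-o(1))F_T(L)$.

Now fix $\delta>0$. The functions $g$ form a totally bounded set, and bounded functions are dense in $L^2(P)$. We can therefore choose $\Pi$ with $\|g-\Pi g\|^2\le\delta$ for all tasks.

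Apply Theorem 2 at the budget $\zeta L$, for which the preceding estimates also hold. At this budget, $\Delta\le2\ell\delta\le C'\delta\,TF_T(\zeta L)$, where $C'$ does not depend on $\Pi$. Eventually $(1+C\varepsilon)\zeta\le1$, so
$$\mathcal E_T(L)\le(1+C'\delta+o(1))F_T(\zeta L).$$
Use (15), and then let $\delta\downarrow0$ and $\zeta\uparrow1$. This proves $\mathcal E_T(L)\sim F_T(L)$.

At $L=\infty$, the function $D_0k^{-r}+\sigma^2k/T$ is minimized at $k_*$, with value $(1+r)D_0k_*^{-r}$. After division by $D_0k_*^{-r}$, it equals $y^{-r}+ry$ with $y=k/k_*$. Hence the exact minimizer also satisfies $k\sim k_*$.

At $L=0$, the term $\sigma^2k/T$ is negligible. The function $D_0k^{-r}+\beta^2k^2/(4T)$ is minimized at $k_0$, with value $(1+r/2)D_0k_0^{-r}$.

*Part 2.* Apply (12) with $L=\infty$ and $\eta=0$. Here $\Phi=F_T(\infty)$, $\operatorname{tr}S=T\Phi/\sigma^2=O(k)$, and $\mathcal E(\hat p)=(1+o(1))\Phi$. It follows that
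$$\mathbb E\sum_t(u_t+\tilde q_t)^2=o(k),\qquad x=o(\sqrt k).$$
By (9) and the truncation bound, $\mathbb E\sum_t\tilde q_t^2\sim k$. Therefore $N\sim k$.

Let $B(w)=w-1-\log w$. For $w,w'\ge\underline p$,
$$|B(w)-B(w')|\le\underline p^{-1}|w-w'|\,(|w-1|+|w'-1|).$$
Both $w_t$ and $1-\tilde q_t$ are at least $\underline p$. By Cauchy–Schwarz and (2),
$$\mathbb E\sum_tB(w_t)=\mathbb E\sum_tB(1-\tilde q_t)+o(k)=k/2+o(k).$$
Finally, (1) gives $\Lambda(\hat p)=\mathbb E\sum_tB(w_t)-x\sim k_*/2$. ∎

*Proof of Proposition 1.* In all three examples, $\varphi\mapsto\chi\varphi$ identifies the square-integrable functions of $X$ with $\mathcal H$. Here $\dim\mathcal H=K$. Averaging over independent values $\varphi(x)=\pm Q$ shows that, whenever $\|S\|_{HS}^2\le k$,
$$\sup_f\|f-Sf\|^2\ge\frac{Q^2}K\|I-S\|_{HS}^2\ge Q^2\big(1-\sqrt{k/K}\big)_+^2 .$$
A multiple of the identity attains this bound, so the right side is $D(k)$.

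The kernel of the identity has diagonal $K$. Thus $k\le\ell\le K$ and $\varepsilon\to0$. With $\Pi=0$, we have $\Delta=O(K)=o(T)$. By (6), $F_T(\zeta L)\le F_T(L)+2Q^2(1-\sqrt\zeta)$.

Apply Theorem 1 at $L$ and Theorem 2 at $\zeta L$, and let $\zeta\uparrow1$. Writing $k=\lambda^2K$, we obtain
$$\mathcal E_T(L)=\min_{0\le\lambda\le1}\Big\{Q^2(1-\lambda)^2+\frac{\beta^2K^2}{4T}\Big(\lambda^2-\frac{2L}K\Big)_+^2\Big\}+o(1).$$
Both limits follow. ∎

*Proof of Proposition 2.* In both examples, the functions $g$ form a compact set and $\mathbb Ev=\sigma^2$. It suffices to compute $D$ and to show that $S_\gamma(z,z)$ and $h(z)$ are constant in $z$.

*Example 2.* Put $a_j=\max(1,|j|)^s$. Suppose that $S$ has worst-case error at most $\delta^2$. Testing it on $Q/a_j$ times each real Fourier basis function shows that its $j$th diagonal entry is at least $1-a_j\delta/Q$.

The diagonal operator with entries $\lambda_j=(1-a_j\delta/Q)_+$, which is Pinsker's filter, has worst-case error at most $\delta^2$. It is therefore the unique operator of smallest norm with that error, and every $S_\gamma$ has this form. Its kernel is translation invariant, so $S_\gamma(z,z)$ and $h$ are constant.

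As $\delta\to0$, a Riemann sum gives
$$\sum_j\lambda_j^2\sim(Q/\delta)^{d/s}\,d\,\omega_d\int_0^1(1-y^s)^2y^{d-1}dy=(Q/\delta)^{d/s}\frac{2s^2\omega_d}{(s+d)(2s+d)} .$$
Solving for $\delta^2$ gives $r$ and $D_0$.

*Example 3.* Let $\nu$ be uniform over $e$. Then $\Omega$ commutes with rotations, so the error of $\Omega(\Omega+\gamma)^{-1}$ is the same for every $e$. This operator minimizes the average criterion, and hence also the worst-case criterion. It is therefore $S_\gamma$. Rotation invariance makes $S_\gamma(z,z)$ and $h$ constant.

In the rest of the proof, $\pi$ denotes the usual constant. Under the uniform probability measure, the operator with kernel $\mathrm{sign}(e'x)$ annihilates spherical harmonics of even degree. On those of odd degree $n$, the Funk–Hecke formula (see Rubin 1999) gives an eigenvalue of absolute value
$$b_n=\frac{\Gamma(\frac{d+1}2)\,\Gamma(\frac n2)}{\pi\,\Gamma(\frac{n+d+1}2)}\sim\text{const}\cdot n^{-(d+1)/2}.$$
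So $\Omega$ has eigenvalues $\beta^2b_n^2$ for odd $n$, with multiplicities asymptotic to $2n^{d-1}/(d-1)!$. In decreasing order, they satisfy $c_j\sim\bar c\,j^{-1-1/d}$ for some $\bar c>0$.

Put $j_\gamma=(\bar c/\gamma)^{d/(d+1)}$. As $\gamma\to0$, Riemann sums give
$$k_\gamma=\sum_j\lambda_j^2\sim j_\gamma\int_0^\infty\frac{dy}{(1+y^{1+1/d})^2},$$
$$D(k_\gamma)=\gamma\sum_j\lambda_j(1-\lambda_j)\sim\gamma j_\gamma\int_0^\infty\frac{y^{1+1/d}\,dy}{(1+y^{1+1/d})^2}.$$
Since $\gamma j_\gamma=\bar c\,j_\gamma^{-1/d}$ and $k_\gamma$ is continuous in $\gamma$, we conclude that $D(k)\sim D_0k^{-1/d}$ for some $D_0>0$. When $d=1$, we have $\bar c=4\beta^2/\pi^2$ and both integrals equal $\pi/4$. Hence $D_0=\beta^2/4$. ∎
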